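\documentclass[twocolumn]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\GM}{\operatorname{GM}}

\begin{document}
\title{Shared input limits the size of synchronized gamma clusters in quadratic integrate-and-fire populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
During theta-gamma coupling, a population of quadratic integrate-and-fire neurons can form clusters that fire at different gamma frequencies. Akao et al.\ found two such clusters in each of two model brain regions and suggested that they could carry separate messages. Here, we ask how much of a population can be divided in this way. We consider an infinite population with Lorentzian currents under an arbitrary bounded common input.
We prove that if $d$ clusters ever fire in order from least to most excitable, then the geometric mean of the fractions of neurons they contain is less than $1/[d(d-1)]$. The constant is optimal for every $d\ge2$. This firing order is unavoidable for independent clusters with short volleys, and for three rhythmic clusters with distinct nearby rates and short volleys. Consequently, two precisely timed gamma clusters can hold almost all of the neurons, whereas for three equal clusters with nearby rates the exact limit is one half.
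For $d$ equal rhythmic clusters with distinct rates in a fixed band, we prove that the spike-time jitter is at least a constant times the recruited fraction, up to a term $O(d^{-1/2})$. A theta-periodic reset attains this bound up to a constant factor.
The bounds hold for every coupling strength and conduction delay in the mean field model of Akao et al. The matching examples use a periodic injected current and weak heterogeneity.
\end{abstract}

\maketitle

\section{Introduction}

Neuronal oscillations may allow one population to send several messages at once, each in its own frequency band or time slot \cite{akam,lisman}. For this to work, the neurons serving one channel should fire together, different channels should be decorrelated, and each channel should contain enough neurons to be detected downstream.

Akao et al.\ \cite{akao} observed these features in two delay-coupled modules of quadratic integrate-and-fire (QIF) neurons. During theta-gamma cross-frequency coupling (CFC), each excitatory population contained two clusters, firing near 40 and 50 Hz. A cluster was nearly uncorrelated with its neighbor, but strongly correlated with the cluster of the same rate in the other module. The clusters were small: in the first module they held 60 and 10 of 400 neurons. Similar plateaus of the firing rate have been reported in other networks \cite{pazo,luccioli}. These simulations do not show whether other parameters could give many large clusters.

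Control theory suggests that there might be no limit. Li, Dasanayake and Ruths \cite{li} showed that any finite set of theta neurons with distinct positive currents is controllable by one common input. Common inputs have also been designed to arrange oscillators into prescribed phase clusters \cite{zlotnik,matchen}. Known limitations concern selective spiking of individual leaky integrate-and-fire neurons \cite{nandi}, or the number of rhythms that can be distinguished given their linewidths \cite{kopel,baumann}. To our knowledge, no bound has been given on the fraction of a QIF population that synchronized clusters can hold under an unrestricted common input.

Here, we prove such bounds and construct inputs that approach them. The obstruction is that a cluster occupies an interval of currents. The voltages across these intervals form a positive semidefinite kernel, and this prevents an input from rearranging wide clusters without making them overlap.

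We first introduce the model and the kernel. We then give a sharp inequality for clusters that fire in reverse order of excitability, and use it to find the exact limits for two and three gamma bands. Finally, we give a lower bound on the jitter of many rhythmic clusters that needs no assumption on their phases or on rational relations between their rates. The longer proofs are in the appendices.

\section{Methods}

\subsection{Dynamics of one population}

A neuron with quenched current $I$ and unit capacitance follows
\begin{align}
\dot V={}&a(V-V_R)(V-V_T)-\sum_Y g^Y(t)(V-V^Y_{syn})\nonumber\\
&+I+I_{ext}(t),\label{eq:V}
\end{align}
where $a>0$. It fires when $V$ reaches $+\infty$ and restarts at $-\infty$. The conductances $g^Y$ and the current $I_{ext}$ are shared by the population. We assume only that $g^Y$, $\dot g^Y$ and $I_{ext}$ are bounded and continuous on the whole time axis. With $I_{ext}=0$, this covers each population of \cite{akao} along any solution of the mean field equations that is bounded for all times.

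The currents have a Lorentzian distribution with median $\bar I$ and half-width $\Delta$ \cite{akao,montbrio}. We label a neuron by its quantile $y\in(0,1)$:
\begin{equation}
I=\bar I+\Delta\xi,\qquad \xi=-\cot\pi y.
\end{equation}
The length of an interval of $y$ is the fraction of neurons in it.

Write the right side of Eq.~\ref{eq:V} as $aV^2+b(t)V+c(t)+I$. Then $u=aV+b/2$ satisfies
\begin{equation}
\dot u=u^2+\lambda-q(t),\label{eq:u}
\end{equation}
with $\lambda=aI$ and $q=b^2/4-\dot b/2-ac$. Setting $u=-\dot\psi/\psi$ gives
\begin{equation}
-\ddot\psi+q\psi=\lambda\psi,\label{eq:psi}
\end{equation}
and spikes are the zeros of $\psi$. This linearization is classical for theta neurons and forced pendula \cite{ek,bondeson}.

\subsection{Clusters, volleys and jitter}

For almost periodic $q$, the firing rate is locally constant in $\lambda$ exactly outside the spectrum of $-d^2/dt^2+q$ on $L^2(\mathbb R)$ \cite{jm}. The plateaus of \cite{akao} are therefore spectral gaps. For general $q$, we define a \emph{cluster} to be a compact interval $G\subset(0,1)$ of positive length whose values of $\lambda$ avoid this spectrum. Its \emph{size} is its length $p$. A cluster may be any such part of a plateau.

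For $y\in G$, Eq.~\ref{eq:psi} has an exponential dichotomy \cite{johnson}. There is thus a real solution $\psi_y$, unique up to a factor and locally analytic in $y$, which decays exponentially with its derivative as $t\to-\infty$. All voltage trajectories except one converge to the trajectory defined by $\psi_y$. Spike times always refer to this attracting trajectory.

We number disjoint clusters by increasing excitability, $G_1<\dots<G_d$, and denote their sizes by $p_1,\dots,p_d$. We use the following terms.

(i) The clusters fire a \emph{reverse sequence} if there is an instant $t_0$, at which none of their neurons fires, with the following property. For $j<k$, the first spike after $t_0$ of each neuron of $G_j$ precedes that of each neuron of $G_k$.

(ii) A cluster fires in \emph{volleys of length} $\tau$ if there are disjoint windows $[t_n,t_n+\tau]$, $n\in\mathbb Z$, such that each of its neurons fires once in every window and at no other time.

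(iii) Such a cluster is \emph{rhythmic}, with rate $f$ and \emph{jitter} $\eta=f\tau<1$, if the windows repeat with period $1/f$.

(iv) Clusters that fire in volleys are \emph{independent} in either of two cases. In the first, they are rhythmic with rationally independent rates $f_j$. In the second, the input is random, the $G_j$ are fixed, and the window sequences are independent stationary point processes with intensities $f_j$.

(v) A firing pattern is \emph{attainable} if, for every theta frequency $f_\theta$ and all sufficiently small $a\Delta/f_\theta^2$, it is produced by a smooth $I_{ext}$ of period $1/f_\theta$, with $g^Y=0$.

\subsection{A positive kernel for the phases}

Define a continuous phase $X(y,t)$ on each cluster by
\begin{equation}
\psi_y=R\sin\pi X,\qquad \dot\psi_y=R\cos\pi X.\label{eq:polar}
\end{equation}
Then $\pi\dot X=\cos^2\pi X+(\lambda-q)\sin^2\pi X$. A spike occurs when $X$ crosses an integer, and the crossing is always upward. Sturm comparison gives the \emph{overtaking rule}: if $y'>y$ and $X(y',t)-X(y,t)$ reaches an integer, then it exceeds that integer at all later times. In particular, the rates are nondecreasing in $j$.

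\begin{lemma}\label{lem:kernel}
At each time, the kernel
\begin{equation}
K(y,y')=\frac{\sin\pi\left(X(y)-X(y')\right)}{\sin\pi(y-y')}
\end{equation}
is positive semidefinite on the union of the clusters, and $K(y,y)=\partial_yX>0$. This remains true if a matrix in $SL_2(\mathbb R)$ is applied to $(\dot\psi_y,\psi_y)$ before $X$ is defined, or if $X$ is shifted by an integer on any cluster.
\end{lemma}

\begin{proof}
The Wronskian $\dot\psi_y\psi_{y'}-\psi_y\dot\psi_{y'}$ vanishes at $-\infty$ and has derivative $(\lambda'-\lambda)\psi_y\psi_{y'}$. Hence
\[
\int_{-\infty}^t\psi_y\psi_{y'}=\frac{R(y)R(y')\sin\pi\left(X(y')-X(y)\right)}{\lambda'-\lambda}.
\]
Also $\lambda'-\lambda=a\Delta\sin\pi(y'-y)/(\sin\pi y\sin\pi y')$. So $K$ is the Gram kernel of nonzero multiples of the $\psi_y$, and the diagonal follows by continuity. The matrix preserves Wronskians, and an integer shift only changes the signs of the multiples.
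\end{proof}

This is the classical Loewner--Pick kernel \cite{loewner,sarason} of the Weyl function. Our contribution is what it implies for cluster sizes.

\section{Results}

\subsection{A reverse sequence requires small clusters}

After a common reset, the most excitable neurons fire first. Firing in the opposite order, even once, has a precise cost.

\begin{theorem}\label{thm:reverse}
Let $d\ge2$.

(a) If $d$ clusters fire a reverse sequence, then
\begin{equation}
(p_1p_2\cdots p_d)^{1/d}<\frac{1}{d(d-1)}.\label{eq:main}
\end{equation}

(b) For every $0<p<1/[d(d-1)]$, a pattern of $d$ clusters of size $p$ with distinct rates, firing a reverse sequence in every theta cycle, is attainable.
\end{theorem}

Part (a) is proved in Appendix~\ref{app:reverse}. All constructions are in Appendix~\ref{app:examples}. The extremal phase profile is $X=(d-1)y$, for which equally spaced clusters tile the phase circle in reverse order.

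Independent clusters explore every firing order for which there is room, so they must pay this cost.

\begin{corollary}\label{cor:indep}
Let $d\ge2$ independent clusters fire in volleys of length $\tau$. If $d\tau f_d<1$, then Eq.~\ref{eq:main} holds. More generally, if $2\le m\le d$ and $m\tau f_d<1$, then
\begin{equation}
\min_jp_j\le\frac{\pi}{\lfloor d/m\rfloor\, m(m-1)}.\label{eq:local}
\end{equation}
\end{corollary}

\begin{proof}
Let $T_j(t)\ge0$ be the time from $t$ to the next end of a window of $G_j$. Choose $\tau'$ with $\tau<\tau'<1/(df_d)$. If every $T_j(t)$ is close enough to $j\tau'$, a reverse sequence starts at $t$. For rationally independent rates, such a $t$ exists by Kronecker's theorem. For a stationary point process, $T_j$ has a nonincreasing density bounded by $f_j$, which must be positive on $(0,1/f_j)$. By independence, the required event then has positive probability. This proves the first claim.

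For the second, some $m$ consecutive clusters lie in an interval of length $\ell\le1/\lfloor d/m\rfloor$, and they fire a reverse sequence. If $\ell\ge1/\pi$, Theorem~\ref{thm:reverse} suffices. Otherwise, let $y_0$ be the center of the interval. The Poisson kernel
\[
\frac{\sin\pi\ell}{1-\cos\pi\ell\,\cos2\pi(y-y_0)}\,dy
\]
is another Lorentzian distribution of $I$, and its density is at least $1/(\pi\ell)$ on the interval. Since $q$ is arbitrary, Theorem~\ref{thm:reverse} also holds for sizes measured by this distribution. Thus $\min p_j/(\pi\ell)<1/[m(m-1)]$.
\end{proof}

For example, when $d\tau f_d<1$, no input supports four independent clusters of size $0.15$, or seven of size $0.025$. These are the two fractions quoted above from \cite{akao}.

\subsection{Exact limits for two and three gamma bands}

On the two-torus of CFC, all plateau rates are integer combinations of two frequencies \cite{jm}. Three rates are then rationally dependent, so Corollary~\ref{cor:indep} does not apply. For three nearby rates, however, independence is not needed.

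\begin{theorem}\label{thm:three}
(a) Let $n\ge1$ and $p_1+p_2<1$. Two rhythmic clusters with sizes $p_1,p_2$, rates $nf_\theta,(n+1)f_\theta$ and arbitrarily short volleys are attainable.

(b) Let three rhythmic clusters have rates $f_1<f_2<f_3$ and volleys of length $\tau$, where
\begin{equation}
3\tau<\frac{2}{f_3}-\frac{1}{f_1}-\frac{1}{f_1+f_3}.\label{eq:band}
\end{equation}
Then $(p_1p_2p_3)^{1/3}<1/6$.

(c) Let $n\ge3$ and $0<p<1/6$. Three rhythmic clusters of size $p$, with rates $(2n-1)f_\theta$, $2nf_\theta$, $(2n+1)f_\theta$ and arbitrarily short volleys, are attainable. These rates satisfy Eq.~\ref{eq:band} for small $\tau$.
\end{theorem}

\begin{proof}[Proof of (b)]
Put $P_j=1/f_j$. We seek windows of the three clusters that start at $t-D_1$, $t$ and $t+D_3$, with
\begin{equation}
D_1>\tau,\quad D_3>\tau,\quad D_1+D_3<P_3-\tau.\label{eq:triangle}
\end{equation}
These windows are disjoint, and the preceding window of each cluster ends before $t-D_1$. They therefore give a reverse sequence, and Theorem~\ref{thm:reverse} applies.

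Let $h_1=P_1-P_2$ and $h_3=P_2-P_3$. At the $x$-th window of $G_2$, the available offsets are
\[
D_i\equiv D_i^0-xh_i\pmod{P_i},\qquad i=1,3.
\]
First allow real $x$, so that this is a line on a torus. Consider the triangle obtained from Eq.~\ref{eq:triangle} by lowering the last bound by $h_1+h_3$. Its legs have length $\ell=2P_3-P_1-3\tau$, and Eq.~\ref{eq:band} says that $\ell(f_1+f_3)>1$.

The line is either dense, or is a level set of $k_1f_1D_1-k_3f_3D_3$ modulo 1 for coprime positive integers $k_1,k_3$. On the triangle, this linear function covers an interval of length $\ell(k_1f_1+k_3f_3)>1$. In both cases the line meets the triangle at some $x$. Replacing $x$ by $\lfloor x\rfloor$ raises $D_i$ by an amount in $[0,h_i)$, which gives Eq.~\ref{eq:triangle}.
\end{proof}

Equation~\ref{eq:band} holds for all distinct rates between 40 and 50 Hz when $\tau\le1.25$ ms. Three equal clusters of this kind always leave out more than half of the population.

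For two clusters, part (a) gives the ideal form of the correlations in \cite{akao}. Take $f_\theta=10$ Hz and $n=4$, apply the same input to two populations, and count spikes in bins of 10 ms. A neuron's count differs from that of an exactly periodic train by at most one, and only when an end of the bin lies in a window. Periodic trains at 40 and 50 Hz share only the harmonics of 200 Hz, which these bins remove. Thus, as $\tau\to0$, the correlation coefficient tends to 1 for neurons of equal rate and to 0 for neurons of different rates, both within and between the populations. The fraction of neurons left out is arbitrarily small.

\subsection{A lower bound on the jitter of many bands}

For larger $d$, rationally related clusters need not fire a full reverse sequence, and longer volleys may overlap. A bound remains in both situations.

\begin{theorem}\label{thm:jitter}
(a) There is an absolute constant $C$ such that any $d$ rhythmic clusters with rates $f_1<\dots<f_d$ and jitter at most $\eta<1$ satisfy
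\begin{equation}
d\min_jp_j\le C\left(\eta+\frac1d+\sqrt{\frac Bd}\right),\qquad B=\log\frac{f_d}{f_1}.\label{eq:jitter}
\end{equation}

(b) For all $d\ge1$, $0<\eta<1$ and sufficiently large $n$, a pattern of $d$ rhythmic clusters with rates $(n+j)f_\theta$, jitter $\eta$ and $d\min_jp_j\ge\eta/\pi$ is attainable.
\end{theorem}

Part (a) is proved in Appendix~\ref{app:jitter}. If equal clusters hold a total fraction $F$, their jitter is at least $F/C-1/d-\sqrt{B/d}$. In part (b), $B\to0$ as $n\to\infty$. Hence, for a bounded frequency ratio and $\eta\ge d^{-1/2}$, the largest possible $F$ is of order $\eta$.

\section{Discussion}

We have bounded the part of a QIF population that can form precisely timed clusters. The bounds do not use the origin of the input, so changing delays, adding modules or strengthening synapses cannot remove them. The two-band state of \cite{akao} is special: with a suitable input, two bands can use almost every neuron, while three equal bands satisfying Eq.~\ref{eq:band} cannot use half.

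Theorem~\ref{thm:reverse} also applies to codes based on firing order. Neurons are often expected to fire in order of decreasing excitation within a cycle \cite{almeida}. A code that must also express the opposite order of $d$ equal clusters can recruit less than $1/(d-1)$ of the population. This is consistent with the controllability of finitely many neurons \cite{li}, since a single current has size zero.

The proof of Theorem~\ref{thm:reverse} uses only Lemma~\ref{lem:kernel} and the order of the phases. It is thus a boundary Schwarz lemma for maps of the disk that reverse the cyclic order of $d$ arcs, with extremal map $z^{d-1}$. The related problem of interpolating boundary points by a Blaschke product of least degree is studied in \cite{semmler}.

Several restrictions should be kept in mind. The theorems concern an infinite noiseless population, and they bound the parts of plateaus that meet the stated timing conditions. A whole plateau with long volleys may be larger. Our examples are externally driven, use large currents, and require small $a\Delta/f_\theta^2$. We have not shown that the recurrent network generates them by itself, or that Eq.~\ref{eq:main} is sharp among independent clusters. The constant $C$ given by our proof is large, so Eqs.~\ref{eq:main} and \ref{eq:local} are the bounds to use for small $d$. We also do not know whether the term $\sqrt{B/d}$ is optimal.

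\appendix

\section{Derivation of the reverse sequence inequality}\label{app:reverse}

We write $[x,x']=|\sin\pi(x-x')|$ and $s_k=\sin(k\pi/d)$. The symbol $\GM$ denotes a geometric mean, over $j=1,\dots,d$ unless indicated otherwise. For nonnegative numbers, H\"older's inequality gives
\begin{equation}
\GM(A_j+B_j)\ge\GM(A_j)+\GM(B_j).\label{eq:holder}
\end{equation}
For $z_1\le z_2\le z_3\le z_4\le z_1+1$, Ptolemy's identity is
\[
[z_1,z_3][z_2,z_4]=[z_1,z_2][z_3,z_4]+[z_1,z_4][z_2,z_3].
\]

\subsection{Two inequalities for points on a circle}

Let $x_1<\dots<x_d<x_1+1$ and $x_{j+d}=x_j+1$. Set $L_k=\GM[x_j,x_{j+k}]$. The first lemma is in the spirit of the polygon inequalities in \cite{tabachnikov}.

\begin{lemma}\label{lem:polygon}
For $1\le k\le d-1$, we have $L_k/s_k\ge L_1/s_1$.
\end{lemma}

\begin{proof}
Let $\rho$ be the minimum of $L_k/s_k$. Since $L_{d-1}=L_1$, we may assume that it is attained at some $2\le k\le d-2$. Ptolemy's identity for $x_j,x_{j+1},x_{j+k},x_{j+k+1}$ and Eq.~\ref{eq:holder} give $L_k^2\ge L_1^2+L_{k-1}L_{k+1}$. Therefore
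\[
L_1^2\le\rho^2(s_k^2-s_{k-1}s_{k+1})=\rho^2s_1^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sweep}
Fix $e_1<\dots<e_d<e_1+1$, with $e_{j+d}=e_j+1$. For $0\le r\le1$, let $x_j(r)\in(e_j,e_{j+1})$ be smooth with $x_j'>0$. Then
\begin{equation}
\int_0^1\frac{\GM(x_j')}{L_1}\,dr<\frac{1}{d\,s_1}.\label{eq:sweep}
\end{equation}
\end{lemma}

\begin{proof}
Define
\begin{align*}
\alpha&=\GM[e_j,x_j],&\beta&=\GM[x_j,e_{j+1}],\\
E_k&=\GM[e_j,e_{j+k}],&M_k&=\GM[e_j,x_{j+k}].
\end{align*}
Apply Ptolemy's identity to $e_j,e_{j+k},x_{j+k},e_{j+k+1}$ and to $e_j,x_{j+k-1},e_{j+k},x_{j+k}$. With Eq.~\ref{eq:holder}, this gives
\begin{align*}
E_1M_k&\ge\beta E_k+\alpha E_{k+1}&&(0\le k\le d-1),\\
L_1E_k&\ge\alpha M_{k-1}+\beta M_k&&(1\le k\le d-1).
\end{align*}
Eliminating $M$, we obtain
\[
E_1L_1E_k\ge(\alpha^2+\beta^2)E_k+\alpha\beta(E_{k-1}+E_{k+1}).
\]
Multiply by $s_k$ and sum over $1\le k\le d-1$. Since $E_0=E_d=s_0=s_d=0$ and $s_{k-1}+s_{k+1}=2s_k\cos(\pi/d)$,
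\begin{equation}
E_1L_1\ge\alpha^2+\beta^2+2\alpha\beta\cos(\pi/d).\label{eq:cosine}
\end{equation}

Now let $\Phi=\log(\alpha/\beta)$. By the arithmetic-geometric mean inequality and Eq.~\ref{eq:cosine},
\begin{align*}
\Phi'&=\frac\pi d\sum_j\frac{[e_j,e_{j+1}]\,x_j'}{[e_j,x_j][x_j,e_{j+1}]}\ge\frac{\pi E_1\GM(x_j')}{\alpha\beta}\\
&\ge\frac{\pi\GM(x_j')}{L_1}\left(2\cosh\Phi+2\cos\frac\pi d\right).
\end{align*}
The function $\Phi$ increases over a finite range, and
\[
\int_{-\infty}^{\infty}\frac{d\Phi}{2\cosh\Phi+2\cos(\pi/d)}=\frac{\pi}{d\,s_1}.
\]
This proves Eq.~\ref{eq:sweep}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reverse}(a)}

At the instant $t_0$, shift the phases so that $X\in(0,1)$ on every cluster. By the overtaking rule, a more excitable neuron with an equal or larger phase would fire first. Hence, for any $y_j\in G_j$,
\[
1>X(y_1)>\dots>X(y_d)>0.
\]
All off-diagonal entries of $K_{jk}=K(y_j,y_k)$ are therefore negative. Testing Lemma~\ref{lem:kernel} on the vector $(K_{jj}^{-1/2})_j$ gives
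\begin{equation}
d\ge\sum_{j\ne k}\frac{|K_{jk}|}{\sqrt{K_{jj}K_{kk}}}\ge d(d-1)\frac{\GM_{j\ne k}|K_{jk}|}{\GM(K_{jj})}.\label{eq:test}
\end{equation}

Put $x_j=X(y_{d+1-j})$ and
\[
S=(s_1\cdots s_{d-1})^{1/(d-1)}=\tfrac12d^{1/(d-1)}.
\]
Lemma~\ref{lem:polygon} gives $\GM_{j\ne k}[x_j,x_k]\ge SL_1/s_1$. Hadamard's inequality for the Vandermonde matrix of the points $e^{2\pi iy_j}$ gives $\prod_{j\ne k}2[y_j,y_k]\le d^d$, that is, $\GM_{j\ne k}[y_j,y_k]\le S$. Equation~\ref{eq:test} now yields
\[
\GM\left(\partial_yX(y_j)\right)\ge(d-1)L_1/s_1.
\]

Let each $y_j$ cross $G_j$ at the constant speed $p_j$ as $r$ goes from 0 to 1. Then
\[
\frac{\GM(x_j')}{L_1}\ge\frac{(d-1)\GM(p_j)}{s_1}.
\]
The $x_j$ sweep disjoint compact arcs, so Lemma~\ref{lem:sweep} applies. Integrating gives $(d-1)\GM(p_j)<1/d$. \qed

\section{Derivation of the jitter bound}\label{app:jitter}

Let $p=\min_jp_j$, and enlarge the windows so that every jitter equals $\eta$. Consider a group of $m$ consecutive clusters, with $m$ a multiple of 3. Suppose that they lie in an interval of length $\ell$ and that their rates differ by a factor of at most $1+\delta$. With $\kappa=\eta+2\delta$, we first show that
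\begin{equation}
mp\le C_0\,\ell\,(\kappa+1/m)\label{eq:group}
\end{equation}
for an absolute constant $C_0$. Since $mp\le\ell$, we may assume $\kappa\le1/72$.

\subsection{The windows determine the order of the phases}

Let $\phi_j(t)$ be the linear function of slope $f_j$ for which the $i$-th window of $G_j$ is $i\le\phi_j\le i+\eta$. Shift $X$ so that $X=i$ at the spike in this window. One shift serves the whole cluster, because spike times are continuous in $y$.

For $y\in G_j$ and $y'\in G_k$ in the group, and any integer $n$, we claim that at each time $t$
\begin{equation}
\phi_k-\phi_j>n+\kappa\ \Longrightarrow\ X(y')-X(y)>n.\label{eq:order}
\end{equation}
Let $s$ be either the last or the next spike time of $y$, and let $i=X(y,s)$. We have $|s-t|\le2/f_j$, so $\phi_k-\phi_j$ changes by at most $2\delta$ between $t$ and $s$. Thus $\phi_k(s)>i+n+\eta$, and window $i+n$ of $G_k$ has ended. Hence $X(y',s)-X(y,s)>n$. The overtaking rule carries this inequality forward from the last spike if $y'\ge y$, and backward from the next spike if $y'<y$. This proves the claim.

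Let $A_j=X(G_j,t)$, and let $\|\cdot\|$ denote distance to the integers. By Eq.~\ref{eq:order}, each $A_j$ has length less than 1, and $A_j$ can meet $A_k$ modulo 1 only if $\|\phi_j-\phi_k\|\le\kappa$. Let $\nu_j$ count the $k\ne j$ in the group with $\|\phi_j-\phi_k\|\le\kappa$. If a point of the circle lies in $M$ of the arcs, then each of them has $1+\nu_j\ge M$. Integrating over the circle gives
\begin{equation}
\sum_j\frac{|A_j|}{1+\nu_j}\le1.\label{eq:packing}
\end{equation}
Equations~\ref{eq:order} and \ref{eq:packing} remain valid after any $SL_2(\mathbb R)$ change of phase, since such a change is increasing and commutes with integer shifts.

\subsection{Well separated triples need long arcs}

Split the group into $m/3$ consecutive triples. They span intervals of lengths $\ell_h$, with $\sum_h\ell_h\le\ell$. For $z\in[0,1)$ and $i\in\mathbb Z$, define
\[
Q_i=\left(z+\frac i3+\frac\kappa2,\ z+\frac{i+1}3-\frac\kappa2\right).
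\]
Set $\chi_h=1$ if the three values $\phi_j$ of triple $h$ lie, modulo 1, one in each of $Q_0,Q_1,Q_2$. Otherwise set $\chi_h=0$. Let $N_h$ be one plus the sum of $\nu_j$ over the triple. We claim that, for all $t$ and $z$,
\begin{equation}
\sum_h\frac{p\,\chi_h}{4\ell_hN_h}\le1.\label{eq:triples}
\end{equation}

We may assume that some $\chi_h=1$. Let $U_i$ be the union of the intervals $A_j+n$ with $\phi_j+n\in Q_i$. These sets are compact and nonempty, and $U_{i+3}=U_i+1$. By Eq.~\ref{eq:order}, $U_i$ lies strictly below $U_{i+1}$. Choose three separating points on the circle, and send them to $0,1/3,2/3$ by an $SL_2(\mathbb R)$ change of phase. Every triple with $\chi_h=1$ then has one arc in each third of the circle.

In this coordinate, choose $y_j\in G_j$ with $\partial_yX(y_j)=|A_j|/p_j$. For a triple with $\chi_h=1$, the largest gap between the three points $X(y_j)$ lies in $[1/3,2/3]$. So some pair in the triple has $|K(y_j,y_k)|\ge\sqrt3/(2\pi\ell_h)$. The $2\times2$ minor in Lemma~\ref{lem:kernel} gives
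\[
\sqrt{|A_j||A_k|}\ge\frac{\sqrt3\,p}{2\pi\ell_h}\ge\frac{p}{4\ell_h}.
\]
Inserting the longer of these two arcs into Eq.~\ref{eq:packing} proves Eq.~\ref{eq:triples}.

\subsection{Averaging over time}

Draw $z$ uniformly from $[0,1)$, and $t$ independently and uniformly from $[0,T]$. As $T\to\infty$, each difference $\phi_j-\phi_k$ with $j\ne k$ becomes uniform modulo 1, because the rates are distinct. We use only this pairwise fact, and omit errors that vanish in the limit. It gives $\mathrm E(N_h)\le1+6\kappa m$.

Let $g_1,g_2,g_3$ be the gaps between the three values $\phi_j$ of a triple on the circle, and put $g=\min_i\min(g_i,\tfrac23-g_i)$. Place the values at $0$, $g_1$ and $1-g_3$. The points $z$, $z+\frac13$, $z+\frac23$ lie in the first, second and third gaps exactly when
\[
\max\left(0,g_1-\tfrac13,\tfrac13-g_3\right)<z<\min\left(g_1,\tfrac23-g_3,\tfrac13\right).
\]
If $g>0$, this interval has length $g$. Removing $\kappa/2$ from each end and including the shifts by $1/3$ and $2/3$ shows that $\mathrm E(\chi_h\mid t)\ge3(g-\kappa)$.

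We have $g\ge1/36$ whenever a specified pair of the three values is at distance at least $13/36$ and the other two distances are at least $1/36$. This event has probability at least $10/36-4/36=1/6$. Since $\kappa\le1/72$, it follows that $\mathrm E(\chi_h)\ge1/144$.

The Cauchy--Schwarz inequality gives
\[
\mathrm E\left(\frac{\chi_h}{N_h}\right)\ge\frac{\mathrm E(\chi_h)^2}{\mathrm E(N_h)},\qquad\sum_h\frac1{\ell_h}\ge\frac{m^2}{9\ell}.
\]
Averaging Eq.~\ref{eq:triples} now yields $mp\le36\cdot144^2\,\ell\,(6\kappa+1/m)$, which proves Eq.~\ref{eq:group}.

\subsection{Proof of Theorem \ref{thm:jitter}(a)}

The case $d=1$ is trivial. For $d\ge2$, let $m_*=\min(d,\sqrt{d/B})$. If $m_*<3$, then $dp\le1<3/m_*$, which suffices.

Otherwise, let $m$ be the largest multiple of 3 not exceeding $m_*$, so that $m\ge m_*/2$. Form $\lfloor d/m\rfloor\ge d/(2m)$ disjoint groups of $m$ consecutive clusters. Let $B'$ be the logarithm of the ratio of the extreme rates in a group. The sum of $\ell+B'/B$ over the groups is at most 2. Hence some group has $\ell\le4m/d$ and $B'\le4mB/d$.

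If $B'\le1$, apply Eq.~\ref{eq:group} with $\delta=2B'$. If $B'>1$, use $mp\le\ell\le\ell B'$. In both cases
\[
dp\le C_1\left(\eta+\frac1m+\frac{mB}{d}\right)
\]
with $C_1$ absolute. By the choice of $m$, this gives Eq.~\ref{eq:jitter}. \qed

\section{Construction of the inputs}\label{app:examples}

\subsection{Three elementary moves}

Measure time in theta periods. After rescaling $u$, Eq.~\ref{eq:u} becomes
\[
\dot u=u^2+J(t)+\sigma\xi,\qquad\sigma=a\Delta/f_\theta^2,
\]
where $I_{ext}$ can produce any smooth $J$ of period 1. For smooth periodic functions $\omega>0$ and $\gamma$, choose
\[
u_0=\tfrac12(\dot\omega/\omega-\gamma),\qquad J=\omega^2+\dot u_0-u_0^2.
\]
Put $u=u_0+\omega v$ and $v=-\cot\pi Z$. Then $\dot v=\omega(1+v^2)-\gamma v+\sigma\xi/\omega$, or
\begin{equation}
\pi\dot Z=\omega+\gamma\sin\pi Z\cos\pi Z+\frac\sigma\omega\,\xi\sin^2\pi Z.\label{eq:Z}
\end{equation}
Spikes are the integer crossings of $Z$, which are all upward.

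Given smooth periodic $w,k\ge0$ with $wk=0$, define $\omega>0$ by $\omega-\sigma/\omega=w-k$. This $\omega$ is smooth, and $\omega\to w$ and $\sigma/\omega\to k$ uniformly as $\sigma\to0$. Equation~\ref{eq:Z} thus converges to
\begin{equation}
\pi\dot Z=w+\gamma\sin\pi Z\cos\pi Z+k\xi\sin^2\pi Z.\label{eq:limit}
\end{equation}
Activating one coefficient at a time gives three moves, each available in any time slot:
\begin{itemize}
\item a rotation, $Z\mapsto Z+r$ with $r>0$;
\item a shear, $v\mapsto v+h\xi$ with $h>0$;
\item a dilation, $v\mapsto\rho v$ with $\rho>0$.
\end{itemize}
Shears and dilations fix the integer values of $Z$.

\begin{lemma}\label{lem:realize}
Perform finitely many moves in disjoint slots of $[0,t_*]$, where $t_*<1$. Let $Z^0(y,t)$ be the resulting solution of Eq.~\ref{eq:limit} with $Z^0(y,0)=1/2$. Suppose that $n_j<Z^0(y,t_*)<n_j+1$ on compact intervals $G_j\subset(0,1)$, for integers $n_j$.

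Then, for every $\epsilon>0$ and all small $\sigma$, there is a smooth periodic $J$ for which the $G_j$ are clusters. Their attracting trajectories satisfy $Z(y,t+1)=Z(y,t)+n_j$, stay within $\epsilon$ of $Z^0$ on $[0,t_*]$, and have no spikes in $[t_*,1]$.
\end{lemma}

\begin{proof}
Choose a closed interval $W\subset(0,1)$ centered at $1/2$. If it is short enough, all solutions of Eq.~\ref{eq:limit} starting in $W$ stay within $\epsilon/2$ of $Z^0$, and end in a compact subset of $(n_j,n_j+1)$, uniformly for $y\in G_j$. Append a dilation with small $\rho$ in $(t_*,1)$. The period map then sends $W$ into the interior of $W+n_j$.

By continuous dependence, these properties persist for Eq.~\ref{eq:Z} with small $\sigma$, with $\epsilon$ in place of $\epsilon/2$. Modulo 1, its period map is the M\"obius map induced by the monodromy of Eq.~\ref{eq:psi}. A M\"obius map that sends a closed arc into its interior is hyperbolic, and its attracting fixed point lies in that arc. By Floquet theory, $\lambda$ is outside the spectrum and the fixed point represents $\psi_y$. Finally, $Z$ lies in $(n_j,n_j+1)$ at both $t_*$ and 1, so there is no spike in between.
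\end{proof}

In the next three constructions, $Z^0$ avoids the integers on every $G_j$ at the ends of the firing windows. For small $\epsilon$, the true spike counts in and between the windows therefore equal those of $Z^0$.

\subsection{Proof of Theorem \ref{thm:reverse}(b)}

As a function of $\xi$, the function $F=-\cot\pi(d-1)y$ is odd and rational. It increases between its poles, which are real and simple and include $\infty$. Hence
\[
F=h\xi+F_1,\qquad F_1=\sum_i\frac{c_i}{\xi_i-\xi},\qquad h,c_i>0.
\]
If the sum is not empty, the zeros of $F_1$ interlace its poles. Then $-1/F_1$ is odd and has the same form as $F$, with one pole fewer. By induction, $F$ is obtained from $v=0$ by shears and by maps $v\mapsto-1/v$. The latter are rotations by $1/2$. Since $Z^0$ is continuous in $y$, these moves give $Z^0=(d-1)y$ up to one integer.

Let $G_j$ have length $p$ and center $(j-\frac12)/d$, and rotate once more by $1/2$. Since $(d-1)p<1/d$, we now have, up to the same integer,
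\[
j-\frac jd<Z^0<j-\frac{j-1}d\qquad\text{on }G_j.
\]
Apply $d$ rotations by $1/d$. During the $j$-th of them, every neuron of $G_j$ fires and no other cluster does. The final integer parts $n_j$ are consecutive, so the rates are distinct. Lemma~\ref{lem:realize} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:three}(a)}

For a cluster with $n_j$ spikes per period, use the windows $[i/n_j-\tau,\,i/n_j]$, $1\le i\le n_j$. Take $\tau$ so small that any two windows coincide or are disjoint. Before the first window, apply the shear $h=1$, which gives $Z^0=y$.

Choose $y_*$ and intervals $G_1\subset(0,y_*)$, $G_2\subset(y_*,1)$ of the required sizes. For $n_1=n$ and $n_2=n+1$, the windows come in the order $2,1,2,\dots,1,2$, followed by a common window ending at $t=1$. Alternate rotations by $1-y_*$ and by $y_*$. They fire $G_2$ and $G_1$ in turn. Place one rotation in each separate window and two in the common window, and apply Lemma~\ref{lem:realize}. \qed

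\subsection{Proof of Theorem \ref{thm:three}(c)}

Use windows and an initial shear as above, with $(n_1,n_2,n_3)=(2n-1,2n,2n+1)$. Choose intervals of length $p$ with
\[
G_1\subset\left(\tfrac1{12},\tfrac14\right),\quad G_2\subset\left(\tfrac5{12},\tfrac7{12}\right),\quad G_3\subset\left(\tfrac34,\tfrac{11}{12}\right).
\]
The order of the windows is
\[
(3,2,1)^{n-1},\ 3,\ \underline{2},\ 3,\ (1,2,3)^{n-1},
\]
followed by a common window. The underlined window ends at $t=1/2$.

In each of the first $3n-2$ windows, rotate by $1/3$. This fires the clusters in the required order and gives $Z^0=y+n-\frac23$.

In the underlined window, first rotate by $1/6$, so that $v=-1/\xi$. Apply the shear $h=1$ and the dilation $\rho=1/2$. Now
\[
v=\tfrac12(\xi-1/\xi)=-\cot2\pi y.
\]
Since the value $Z^0=n$ at $y=1/2$ has not changed, $Z^0=2y+n-1$. Rotate by $1/6$ again. The phases of $G_1$, $G_2$ and $G_3$ then lie in
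\[
\left(n-\tfrac23,n-\tfrac13\right),\quad\left(n,n+\tfrac13\right),\quad\left(n+\tfrac23,n+1\right),
\]
respectively. Thus only $G_2$ has fired in this window.

Further rotations by $1/3$ fire the clusters in the order $3,1,2,3,1,2,\dots$. Place one in each remaining separate window and three in the common window. The final counts are $2n-1$, $2n$ and $2n+1$, so Lemma~\ref{lem:realize} applies. For these rates, the right side of Eq.~\ref{eq:band} is positive when $4n^2-12n+1>0$, which holds for $n\ge3$. \qed

\subsection{Proof of Theorem \ref{thm:jitter}(b)}

Fix $0<\eta'<\eta$, and define $G_j$ by
\[
\left|\xi-\frac{2j-d-1}{d}\right|\le\frac{\eta'}{d}.
\]
On these intervals $|\xi|\le1-(1-\eta)/d$, so the density $1/[\pi(1+\xi^2)]$ exceeds $1/(2\pi)$ by a margin independent of $\eta'$. Hence $p_j\ge\eta/(\pi d)$ when $\eta'$ is close to $\eta$.

Let $\nu=n+(d+1)/2$ and $t_*=1-\nu^{-2}$. Divide $[0,t_*]$ into $2\nu$ equal steps. Each step consists of a rotation by $1/2$ followed by a brief shear with $h=\pi d/(2\nu)$. Choose the rotation speed so that the accumulated rotation differs from $\nu t$ by $O(1/\nu)$.

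A shear changes $Z^0$ by $(h\xi/\pi)\sin^2\pi Z^0+O(h^2)$, and a rotation by $1/2$ exchanges $\sin^2$ and $\cos^2$. Two consecutive steps therefore add $1+h\xi/\pi+O(h^2)$. Summing, for fixed $d$,
\[
Z^0=\tfrac12+\left(\nu+\tfrac12d\xi\right)t+O(1/\nu)
\]
uniformly for $|\xi|\le1$ and $0\le t\le t_*$.

On $G_j$, the slope differs from $n+j$ by at most $\eta'/2$. For large $n$, Lemma~\ref{lem:realize} thus applies with $n_j=n+j$, and gives
\[
\left|Z-\tfrac12-(n+j)t\right|<\eta/2\qquad(0\le t\le t_*).
\]
The $i$-th spike of the period lies within $\eta/[2(n+j)]$ of $(i-\frac12)/(n+j)$. Each $G_j$ is therefore rhythmic, with rate $(n+j)f_\theta$ and jitter $\eta$. The closing dilation is the theta reset, which removes the drift accumulated during the cycle. \qed

\end{document}
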